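\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\diam}{diam}

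\begin{document}

\title{Convex order and the existence of a Fréchet mean\\ on compact symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a compact Riemannian symmetric space. When $M$ is the circle, Charlier characterized the measures having a unique Fréchet mean by a comparison with the uniform measure. We identify this comparison with the convex order in normal coordinates and extend it to every $M$, with no assumption of support, density or symmetry. If $M$ is irreducible and not flat, a non-uniform measure dominated at $p$ by the uniform one has $p$ as its unique Fréchet mean if and only if finitely many explicit inequalities hold: one on a sphere, none on a real projective space. Domination itself is equivalent to a minimality property of $p$ in Wasserstein space. When $M$ has no flat factor, we also give a necessary and sufficient condition for an arbitrary measure to have a non-degenerate Fréchet mean. We apply the results to spheres, Grassmannians and rotation groups.
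\end{abstract}

\section{Introduction}

\subsection{Means of data on a manifold}

Directions, planar shapes, subspaces and rotations are common types of data. They live on spheres, complex projective spaces, Grassmannians and rotation groups, all of which are compact symmetric spaces. The usual central value of a distribution on such a space is the Fréchet mean, and most statistical procedures take its uniqueness for granted.

Apart from the circle and its products, the conditions known to give uniqueness for a prescribed measure are mainly of two kinds. Either the support lies in a small ball, see \cite{Af}, or the measure has a density which is a decreasing function of the distance to a point, see \cite{Le} for shape spaces and \cite{ABM} for symmetric spaces. Uniqueness also holds for almost every finite sample \cite{AM}. On the other hand, Huckemann and Lytchak \cite{HL} recently showed that measures with several means are dense. They review the above conditions and leave open the question of which other families of distributions have a unique mean.

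\subsection{Fréchet mean on symmetric spaces}

Throughout, $(M,d)$ is a compact connected Riemannian symmetric space of dimension $n\geq1$, $\lambda$ is its uniform probability measure and $\mu$ is a Borel probability measure on $M$. The Fréchet functional is
\[
F_\mu(q)=\frac12\int_M d^2(x,q)\,d\mu(x),\qquad q\in M .
\]

\begin{definition}
A point $p$ is the \emph{well defined} Fréchet mean of $\mu$ if it is the only minimizer of $F_\mu$. This mean is \emph{non-degenerate} if, for some $c>0$, we have $F_\mu(q)-F_\mu(p)\geq c\,d^2(p,q)$ for all $q\in M$.
\end{definition}

On the unit circle, let $p$ be a critical point of $F_\mu$, and let $\mu_p,\lambda_p$ be the measures $\mu,\lambda$ read in the angular coordinate centered at $p$. The main theorem of Charlier \cite{Ch} can be written as follows: $p$ is the well defined Fréchet mean of $\mu$ if and only if
\begin{equation}\label{eq.ch}
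\int_0^\theta(\lambda_p-\mu_p)([-\pi,-\pi+t[)\,dt>0\qquad\text{for all }0<\theta<2\pi .
\end{equation}
The same integral appears in the work of Hotz and Huckemann \cite{HH}. Charlier ends his paper by asking whether the uniform measure remains a benchmark on higher dimensional spheres or on other curved manifolds.

We show that it does, on every compact symmetric space. Our starting point is that \eqref{eq.ch}, with weak inequalities, says that $\mu_p$ is smaller than $\lambda_p$ in the \emph{convex order}. This relation makes sense in any tangent space. Theorem \ref{th.main} characterizes it, shows that it forces $p$ to be a global minimizer, and gives a necessary and sufficient condition for uniqueness which reduces to \eqref{eq.ch} on the circle. Curvature makes this condition much simpler. In an irreducible non-flat space, a dominated measure $\mu\neq\lambda$ has all its minimizers in a finite set $Z$ which depends only on $p$. On $\Sp^n$, $n\geq2$, the whole family \eqref{eq.ch} is thus replaced by the single inequality $\int d(p,x)\,d\mu(x)<\frac\pi2$.

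In dimension $n\geq2$, a measure may have its mean at $p$ without being dominated by $\lambda$ (Proposition \ref{prop.circle}). A condition that applies to all measures must therefore allow other benchmarks, and Theorem \ref{th.all} characterizes non-degenerate means in this way. Two particular comparisons of this type are known to give uniqueness: adding an atom at a minimizer \cite{HEH}, and shrinking the measure along the geodesics issued from a minimizer \cite{ALP}.

We borrow two ideas from optimal transport. The first is that a difference of squared distances can be convex in normal coordinates. This is the nonnegative cross-curvature property, which Kim and McCann \cite{KM} proved for spheres, their products and their quotients, see also \cite{LTV}. It is a tool here, and we prove it in full because uniqueness depends on its cases of equality. The second is the description of the convex order in $\R^n$ by Wasserstein distances, due to Carlier \cite{Ca}, see also \cite{WZ,AP}.

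\subsection{Organization of the paper}

Section \ref{sec.not} fixes the notations and states the known results that we use. In Section \ref{sec.ff} we compute the second derivative of the integrand of the Fréchet functional and find where it vanishes. Section \ref{sec.main} is devoted to the two main theorems and to a criterion based on a bound for the density. Section \ref{sec.ex} treats some families of distributions.

\section{Notations}\label{sec.not}

\subsection{Symmetric spaces}

We refer to \cite{He} for the facts in this subsection and the next. Let $G$ be the identity component of the isometry group of $M$ and $\fg$ its Lie algebra. The geodesic symmetry at $x\in M$ induces an involution $\sigma_x$ of $\fg$, whose eigenspaces for $1$ and $-1$ are denoted by $\fk(x)$ and $\fp(x)$. We identify $\fp(x)$ with $T_xM$. There is an inner product on $\fg$, invariant under $\Ad G$ and all the $\sigma_x$, which gives the metric on each $\fp(x)$. We extend it to a Hermitian product on $\fg\otimes\mathbb C$. We have
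\begin{equation}\label{eq.sym}
\sigma_y=\sigma_x\,e^{-2\ad a}\qquad\text{if }y=\exp_x a,\quad a\in\fp(x).
\end{equation}

Fix $p\in M$ and write $\fk=\fk(p)$, $\fp=\fp(p)$. There is an orthogonal decomposition into $\sigma_p$-stable ideals
\[
\fg=\fg^0\oplus\fg^1\oplus\dots\oplus\fg^m ,
\]
where $\fg^0\subset\fp$ is the center of $\fg$, and each $\fg^j$, $j\geq1$, is semisimple and has no $\sigma_p$-stable ideal other than $0$ and itself. The component of $v\in\fp$ in $\fg^j$ is written $v^j$. The space $M$ is \emph{of compact type} if $\fg^0=0$. We call it \emph{irreducible} if in addition $m=1$.

Let $K$ be the identity component of the stabilizer of $p$ in $G$. We put
\[
Z=\{z\in M:\ \sigma_z=\sigma_p\}.
\]
Since $\sigma_z=\sigma_p$ means $\fk(z)=\fk$, this is the fixed point set of $K$. It is a compact submanifold with tangent spaces $\fg^0$, so it is finite when $M$ is of compact type. For example:
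\begin{center}
\begin{tabular}{ll}
\hline
$M$ & $Z$\\
\hline
circle & $M$\\
sphere $\Sp^n$, $n\geq2$ & $\{p,-p\}$\\
$\R P^k$, $\mathbb CP^k$, $\mathbb HP^k$, $k\geq2$ & $\{p\}$\\
Grassmannian of $k$-planes in $\R^N$, $2k<N$ & $\{p\}$\\
compact Lie group, $p$ the identity & center of the group\\
\hline
\end{tabular}
\end{center}

\subsection{Normal coordinates}

Define
\[
D=\{v\in\fp:\ d(p,\exp_pv)=|v|\},\qquad D^\circ=\{tv:\ v\in D,\ 0\leq t<1\},
\]
and let $\Omega=\{v\in\fp:\|\ad v\|<\pi\}$, where $\|\cdot\|$ is the operator norm. The set $\Omega$ is open and convex. The map $\exp_p$ is a diffeomorphism from the open set $D^\circ$ onto the complement of the cut locus $\Cut(p)$, and both $D\setminus D^\circ$ and $\Cut(p)$ have volume zero. Moreover
\begin{equation}\label{eq.dexp}
d(\exp_p)_v\,\xi=e^{\ad v}\,\frac{\sinh\ad v}{\ad v}\,\xi\ \in\fp(\exp_pv).
\end{equation}
Thus $\exp_p$ is a local diffeomorphism on $\Omega$. Also $D^\circ\subset\Omega$, as a geodesic does not minimize beyond a conjugate point.

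For $a,\eta\in\fg$ with $\|\ad a\|<\pi$, the operator $A=i\ad a$ is Hermitian and we set
\[
\Phi_\eta(a)=-\ip{(A\cot A)\,\eta}{\eta}.
\]
If moreover $a\in\fp(x)$, the formula $c(x',\exp_{x'}a')=\frac12|a'|^2$, for $(x',a')$ near $(x,a)$, defines a smooth function $c$ near $(x,\exp_xa)$. It equals $\frac12d^2$ when the geodesic defined by $a$ stops before its cut point. The variation formulas and the Jacobi equation give, for every curve $x_t$ with $x_0=x$, velocity $\eta$ and covariant acceleration $\omega$ at $t=0$,
\begin{equation}\label{eq.var}
\frac{d^2}{dt^2}\Big|_{t=0}c(x_t,\exp_xa')=-\Phi_\eta(a')-\ip{a'}{\omega}.
\end{equation}

\subsection{Probability measures and the convex order}

We denote by $\mu_p$ any probability measure on $D$ whose image under $\exp_p$ is $\mu$. It is unique, and carried by $D^\circ$, when $\mu(\Cut(p))=0$. By a theorem of Lytchak and Huckemann \cite[Theorem 1.4]{LH}, valid on any complete connected Riemannian manifold,
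\begin{equation}\label{eq.LH}
\mu(\Cut(p))=0\quad\text{whenever $p$ minimizes $F_\mu$.}
\end{equation}
The measure $\lambda_p$ has a bounded density and is invariant under $v\mapsto-v$.

We write $\mu_p\preceq\nu_p$, and say that $\mu$ is \emph{dominated} by $\nu$ at $p$, if $\int g\,d\mu_p\leq\int g\,d\nu_p$ for every convex $g:\fp\to\R$. By Strassen's theorem \cite{St}, this holds if and only if there are random vectors $V\sim\mu_p$ and $W\sim\nu_p$ with $\E[W|V]=V$.

For $q\in M$ and $v\in\fp$ let
\[
h_q(v)=\tfrac12|v|^2-\tfrac12d^2(\exp_pv,q).
\]
As $M$ is homogeneous, $F_\lambda$ is constant. Hence $\int h_q\,d\lambda_p=0$ and
\begin{equation}\label{eq.F}
F_\mu(q)-F_\mu(p)=-\int h_q\,d\mu_p=\int h_q\,d(\lambda_p-\mu_p).
\end{equation}
The function $(v,w)\mapsto h_{\exp_pw}(v)$ is smooth near $D^\circ\times\{0\}$. By the first variation formula and \eqref{eq.var},
\begin{equation}\label{eq.taylor}
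h_{\exp_p(tu)}(v)=t\ip vu+\tfrac12t^2\,\Phi_u(v)+O(t^3).
\end{equation}
This expansion holds in $\mathcal C^2$ norm in $v$ on compact subsets of $D^\circ$, uniformly for bounded $u\in\fp$.

\section{The Fréchet functional on a symmetric space}\label{sec.ff}

\subsection{The second derivative of the integrand}

For $q=\exp_pw$, let $\fh_q=\{\zeta\in\fg:\sigma_q\zeta=\sigma_p\zeta\}$. By \eqref{eq.sym}, this is the subalgebra fixed by the automorphism $e^{2\ad w}$. It is $\sigma_p$-stable and contains $\fg^0$, and it equals $\fg$ exactly when $q\in Z$.

\begin{proposition}\label{prop.convex}
Let $q\in M$.
\begin{enumerate}
\item The set $D$ is convex and $h_q$ is convex on $D$.
\item Let $v\in\Omega$ with $\exp_pv\notin\Cut(q)$, and let $\xi\in\fp$. If $\nabla^2h_q(v)(\xi,\xi)=0$, then $(\ad v)^l\xi\in\fh_q$ for all $l\geq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first study $\Phi_\eta$. For $k\in\mathbb Z\setminus\{0\}$, the operator $R_k(a)=(I-A/k\pi)^{-1}$ is positive definite. The partial fraction expansion of the cotangent reads
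\[
-A\cot A=-I+\sum_{k\neq0}\Big(R_k(a)-I-\frac A{k\pi}\Big).
\]
The terms and their derivatives are $O(k^{-2})$, locally uniformly in $a$. For positive definite $P,Q$ we have the identity
\[
Q^{-1}-P^{-1}-P^{-1}(P-Q)P^{-1}=P^{-1}(P-Q)Q^{-1}(P-Q)P^{-1}.
\]
Taking $P^{-1}=R_k(a)$ and $Q^{-1}=R_k(b)$, where $\|\ad a\|,\|\ad b\|<\pi$, we obtain
\begin{equation}\label{eq.breg}
\Phi_\eta(b)-\Phi_\eta(a)-d\Phi_\eta(a)(b-a)=\sum_{k\neq0}\frac{\big|R_k(b)^{1/2}\,[b-a,R_k(a)\eta]\big|^2}{k^2\pi^2}.
\end{equation}
With $b=a+t\xi$ and $t\to0$ this gives
\begin{equation}\label{eq.hessphi}
\nabla^2\Phi_\eta(a)(\xi,\xi)=2\sum_{k\neq0}\frac{\big|R_k(a)^{1/2}\,[\xi,R_k(a)\eta]\big|^2}{k^2\pi^2}.
\end{equation}
Write $\eta=\sum_\theta\eta_\theta$ with $A\eta_\theta=\theta\eta_\theta$. For any $\zeta\in\fg$,
\begin{equation}\label{eq.res}
[\zeta,R_k(a)\eta]=0\ \text{ for all }k\neq0\quad\Longrightarrow\quad[\zeta,\eta_\theta]=0\ \text{ for all }\theta .
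\end{equation}
Indeed, the rational function $s\mapsto\sum_\theta(s-\theta)^{-1}[\zeta,\eta_\theta]$ then vanishes at all the points $k\pi$, so it is zero.

Now let $v,\xi$ be as in Statement 2. The following differentiation is adapted from \cite[Theorem 2.10]{KM}. Put $x_t=\exp_p(v+t\xi)$ and $x=x_0$, and let $\eta,\omega$ be the velocity and acceleration of this curve at $t=0$. The vector $a=-v$ belongs to $\fp(x)$ and $\exp_xa=p$. Let $b\in\fp(x)$ define the minimizing geodesic from $x$ to $q$. We have $\|\ad b\|<\pi$ since $q\notin\Cut(x)$.

The function $c$ associated with $(x,a)$ satisfies $c(x_t,p)=\frac12|v+t\xi|^2$, and the gradient of $c(x_t,\cdot)$ at $p$ is $-(v+t\xi)$, which is affine in $t$. Consequently the derivative of \eqref{eq.var} with respect to $a'$ vanishes at $a'=a$, that is, $d\Phi_\eta(a)=-\ip\cdot\omega$ on $\fp(x)$. Applying \eqref{eq.var} at $a$ and at $b$, we get
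\begin{equation}\label{eq.hess}
\nabla^2h_q(v)(\xi,\xi)=\Phi_\eta(b)-\Phi_\eta(a)-d\Phi_\eta(a)(b-a),
\end{equation}
which is nonnegative by \eqref{eq.breg}.

Thus $h_q$ is smooth, with a nonnegative Hessian, on an open subset of full measure of $\Omega$. The squared distance is locally semiconcave, see e.g.\ \cite[Lemma 3.1]{LH}, so $h_q$ is locally the sum of a convex function and a smooth one. Its distributional Hessian is therefore a matrix-valued measure with nonnegative singular part. We have just seen that the absolutely continuous part is nonnegative too. Hence $h_q$ is convex on $\Omega$, and on $\overline\Omega$ by continuity. As $D=\{v\in\overline\Omega:h_p(v)\leq0\}$, Statement 1 follows.

Suppose finally that \eqref{eq.hess} is zero. By \eqref{eq.breg} and \eqref{eq.res}, $\ad a$ and $\ad b$ multiply each $\eta_\theta$ by the same scalar. So \eqref{eq.sym} gives
\[
\sigma_p\eta_\theta=\sigma_xe^{-2\ad a}\eta_\theta=\sigma_xe^{-2\ad b}\eta_\theta=\sigma_q\eta_\theta .
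\]
By \eqref{eq.dexp}, the components of $\xi$ in the eigenspaces of $\ad v=-\ad a$ are nonzero multiples of the $\eta_\theta$. They thus belong to $\fh_q\otimes\mathbb C$, which proves Statement 2.
\end{proof}

\subsection{Strict convexity}

On the circle $h_q$ is piecewise affine. On a curved space it is still affine along some segments, for instance along the one joining $0$ to $w$ when $q=\exp_pw$, $w\in D$. The next result shows that such degeneracy is confined to a null set, unless $q\in Z$.

\begin{proposition}\label{prop.strict}
Let $j\geq1$.
\begin{enumerate}
\item If $\fg^j\not\subset\fh_q$, then for almost every $v\in D^\circ$ the function $h_q$ is smooth near $v$ and $\nabla^2h_q(v)(\xi,\xi)>0$ for all $\xi\in\fp$ with $\xi^j\neq0$.
\item If $u\in\fp$ and $u^j\neq0$, then for almost every $v\in D^\circ$ we have $\nabla^2\Phi_u(v)(\xi,\xi)>0$ for all $\xi\in\fp$ with $\xi^j\neq0$.
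\end{enumerate}
\end{proposition}

\begin{proof}
Statement 1 follows from Proposition \ref{prop.convex} and Lemma \ref{lem.lie} below. For Statement 2, assume that $\nabla^2\Phi_u(v)(\xi,\xi)=0$. By \eqref{eq.hessphi} and \eqref{eq.res}, $[\xi,e^{-s\ad v}u]=0$ for all real $s$, that is, $[e^{s\ad v}\xi,u]=0$. Every $(\ad v)^l\xi$ then commutes with $u$, and so lies in $\fh_q$ for $q=\exp_p(\varepsilon u)$. Since $\ad u$ is not zero on $\fg^j$, we can fix $\varepsilon>0$, depending only on $u$, such that $\fg^j\not\subset\fh_q$. Lemma \ref{lem.lie} applies again.
\end{proof}

\begin{lemma}\label{lem.lie}
Suppose that $\fg^j\not\subset\fh_q$. For almost every $v\in\fp$, each $\xi\in\fp$ such that $(\ad v)^l\xi\in\fh_q$ for all $l\geq0$ satisfies $\xi^j=0$.
\end{lemma}

\begin{proof}
Let $q=\exp_pw$. The operators $\ad v$ and $e^{2\ad w}$ commute with the projection on $\fg^j$, where they act as $\ad v^j$ and $e^{2\ad w^j}$. By Fubini's theorem we may thus assume that $\fg=\fg^j$. Then $\fh=\fh_q$ is a proper subalgebra. Call $v$ \emph{exceptional} if some $\xi\in\fp\setminus\{0\}$ has all its iterates $(\ad v)^l\xi$ in $\fh$. We must show that the exceptional vectors form a null set.

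We claim first that an exceptional $v$ commutes with a nonzero element of $\fh\cap\fp$. Let $\fs\subset\fh$ be the subalgebra generated by the $(\ad v)^l\xi$. It is stable under $\ad v$ and $\sigma_p$. The orthogonal projection $v'$ of $v$ on $\fs$ therefore lies in $\fh\cap\fp$. For $y,y'\in\fs$ we have $[v-v',y]\in\fs$ and
\[
\ip{[v-v',y]}{y'}=\ip{v-v'}{[y,y']}=0 ,
\]
so $v-v'$ commutes with $\fs$. Hence $[v,v']=0$, and if $v'=0$ then $[v,\xi]=0$. This proves the claim.

Choose a maximal abelian subspace $\fa$ of $\fp$ containing $w$, and consider the root decomposition
\[
\fg=\fm\oplus\fa\oplus\bigoplus_{\alpha>0}(\fk_\alpha\oplus\fp_\alpha).
\]
Here $\fm$ is the centralizer of $\fa$ in $\fk$, the spaces $\fk_\alpha\subset\fk$ and $\fp_\alpha\subset\fp$ have the same dimension $m_\alpha$, and $(\ad y)^2=-\alpha(y)^2$ on them for $y\in\fa$. The subalgebra $\fh$ is obtained by keeping in this sum only the roots of $S=\{\alpha>0:\alpha(w)\in\pi\mathbb Z\}$.

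Let $L$ be the compact group of the automorphisms of $\fg$ induced by $K$ which commute with $e^{2\ad w}$. Its Lie algebra is $\ad(\fh\cap\fk)$ and it preserves $\fh\cap\fp$. Every $\zeta\in\fh\cap\fp$ is sent into $\fa$ by some element of $L$. To see this, take a regular $y\in\fa$ and an $\ell\in L$ maximizing $\ip{\ell\zeta}y$. Then $[\ell\zeta,y]$ belongs to $\fh\cap\fk$ and is orthogonal to it. So it vanishes, and $\ell\zeta\in\fa$.

It follows that each exceptional vector lies in one of the finitely many sets $L\cdot E_\zeta$, where $\zeta\in\fa\setminus\{0\}$ and
\[
E_\zeta=\{u\in\fp:[u,\zeta]=0\}=\fa\oplus\bigoplus_{\alpha(\zeta)=0}\fp_\alpha .
\]
The rank at $(\ell,u)$ of the map $L\times E_\zeta\to\fp$, $(\ell,u)\mapsto\ell u$, is the dimension of $E_\zeta+[\fh\cap\fk,u]$. The elements of $\fm$, and those of $\fk_\alpha$ with $\alpha(\zeta)=0$, commute with $\zeta$, so their brackets with $u$ lie in $E_\zeta$. The rank is thus at most
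\[
\dim E_\zeta+\sum_{\alpha\in S,\ \alpha(\zeta)\neq0}m_\alpha=\dim\fp-\sum_{\alpha\notin S,\ \alpha(\zeta)\neq0}m_\alpha .
\]
If the last sum were empty, we would have $[\zeta,\fg]\subset\fh$. But the subalgebra generated by $[\zeta,\fg]$ is normalized by $[\zeta,\fg]$ and by $\ker\ad\zeta$, which together span $\fg$. It is then a nonzero $\sigma_p$-stable ideal, hence all of $\fg$, and this contradicts $\fh\neq\fg$. So the rank is everywhere less than $\dim\fp$, and $L\cdot E_\zeta$ is a null set by Sard's theorem.
\end{proof}

\section{Necessary and sufficient conditions for the existence of the Fréchet mean}\label{sec.main}

\subsection{Main results}

Let $\mathcal W_2$ be the quadratic Wasserstein distance. For a probability measure $\rho$ on $M$ we put
\[
\mathcal F_\mu(\rho)=\tfrac12\mathcal W_2^2(\mu,\rho)-\tfrac12\mathcal W_2^2(\lambda,\rho).
\]
This extends the Fréchet functional from points to measures, since $\mathcal F_\mu(\delta_q)$ and $F_\mu(q)$ differ by a constant.

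\begin{theorem}\label{th.main}
Let $\mu$ be a probability measure on a compact symmetric space $M$, and let $p\in M$.
\begin{enumerate}
\item We have $\mu_p\preceq\lambda_p$ if and only if $\delta_p$ minimizes $\mathcal F_\mu$. In this case $p$ minimizes $F_\mu$.
\item Assume that $\mu_p\preceq\lambda_p$ and that
\begin{equation}\label{eq.strict}
\int|v^j|^2\,d\mu_p(v)\neq\int|v^j|^2\,d\lambda_p(v),\qquad j=1,\dots,m .
\end{equation}
Then all the minimizers of $F_\mu$ lie in $Z$. The point $p$ is the well defined Fréchet mean of $\mu$ if and only if
\begin{equation}\label{eq.crit}
\int h_z\,d(\lambda_p-\mu_p)>0\qquad\text{for all }z\in Z\setminus\{p\}.
\end{equation}
If $M$ is of compact type, this mean is then non-degenerate.
\item If $M$ is irreducible and $\mu_p\preceq\lambda_p$, then \eqref{eq.strict} holds unless $\mu=\lambda$.
\end{enumerate}
\end{theorem}

In particular, on an irreducible space with $Z=\{p\}$, the uniform measure is the \emph{only} dominated measure without a well defined Fréchet mean. The next proposition shows that Theorem \ref{th.main} contains Charlier's theorem. It also shows that $\mathcal F_\mu$ cannot be replaced by $F_\mu$ in the equivalence of Statement 1, except on the circle.

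\begin{proposition}\label{prop.circle}
On the unit circle, $p$ minimizes $F_\mu$ if and only if $\mu_p\preceq\lambda_p$. Moreover \eqref{eq.strict} is void and, for centered $\mu_p$, \eqref{eq.crit} is \eqref{eq.ch}. If $n\geq2$, there is a measure $\mu$ with well defined Fréchet mean $p$ such that $\mu_p\not\preceq\lambda_p$.
\end{proposition}

\begin{proof}
On the circle $m=0$, $Z=M$ and $D=[-\pi,\pi]$. For $q=\exp_p\theta$ with $0\leq\theta\leq2\pi$,
\[
h_q(v)=\theta v-\tfrac12\theta^2+2\pi(\theta-\pi-v)_+,\qquad v\in D .
\]
If $\mu_p$ is centered, \eqref{eq.F} equals $2\pi\int(\theta-\pi-v)_+\,d(\lambda_p-\mu_p)$, which is $2\pi$ times the integral in \eqref{eq.ch}. Suppose that $p$ minimizes $F_\mu$. Letting $\theta\to0$ in $\theta^{-1}\int h_q\,d\mu_p\leq0$ gives $\int v\,d\mu_p\leq0$, and the opposite inequality follows by reflection. So $\mu_p$ is centered and $\int(s-v)_+\,d(\lambda_p-\mu_p)\geq0$ for $|s|\leq\pi$. Every piecewise affine convex function on $D$ is an affine function plus a positive combination of these, whence $\mu_p\preceq\lambda_p$. The converse is part of Theorem \ref{th.main}.

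Let $n\geq2$ and $\Delta=\diam M$. By homogeneity there is a unit vector $e$ with $\Delta e\in D$. Translations along the geodesic $t\mapsto\exp_p(te)$ extend to isometries, so each of its arcs of length $\ell=(1-\varepsilon)\Delta$ is the only shortest path between its ends. Take
\[
\mu_p=\varepsilon\,\delta_{(1-\varepsilon)\ell e}+(1-\varepsilon)\,\delta_{-\varepsilon\ell e}.
\]
If $d_1,d_2$ are the distances from $q$ to the two atoms of $\mu$, then
\[
2F_\mu(q)=\varepsilon(1-\varepsilon)(d_1+d_2)^2+(\varepsilon d_1-(1-\varepsilon)d_2)^2\geq\varepsilon(1-\varepsilon)\ell^2,
\]
with equality exactly at $q=p$. The convex function $g(v)=(\ip ve-(1-3\varepsilon)\Delta)_+$ satisfies $\int g\,d\mu_p\geq\varepsilon^2\Delta$. As $\lambda_p$ has a bounded density and is carried by the ball of radius $\Delta$, we have $\int g\,d\lambda_p=O(\varepsilon^{(n+3)/2})$. This is smaller than $\varepsilon^2\Delta$ for small $\varepsilon$.
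\end{proof}

To reach all measures, we replace $\lambda$ by any measure whose Fréchet functional is minimal at $p$.

\begin{definition}
A \emph{dilation} of $\mu$ at $p$ is a pair $(V,W)$ of random vectors in $D$ such that $\exp_pV\sim\mu$ and $\E[W|V]=V$. It is \emph{admissible} if $p$ is one of the minimizers of $F_\nu$, where $\nu$ is the law of $\exp_pW$. It is \emph{proper} if $\PP(V^j\neq W^j,\ W\notin\mathcal N)>0$ for every $j\geq1$ and every Lebesgue null Borel set $\mathcal N\subset\fp$.
\end{definition}

\begin{theorem}\label{th.all}
Let $\mu$ be a probability measure on a symmetric space of compact type, and let $p\in M$. The following are equivalent:
\begin{enumerate}
\item $p$ is the non-degenerate Fréchet mean of $\mu$.
\item $\mu$ has a proper admissible dilation at $p$, and the finitely many inequalities \eqref{eq.crit} hold.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorems \ref{th.main} and \ref{th.all}}

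Both theorems rest on the following comparison.

\begin{lemma}\label{lem.comp}
If $\mu$ has a proper admissible dilation at $p$, then $p$ minimizes $F_\mu$ and $F_\mu(q)>F_\mu(p)$ for all $q\notin Z$. If moreover $M$ is of compact type, then
\begin{equation}\label{eq.liminf}
\liminf_{q\to p}\frac{F_\mu(q)-F_\mu(p)}{d^2(p,q)}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $(V,W)$ be the dilation and put
\[
J_q=h_q(V)+h_q(W)-2h_q\Big(\frac{V+W}2\Big).
\]
By Proposition \ref{prop.convex}, $J_q\geq0$, with equality only if $h_q$ is affine on the segment $[V,W]$. Jensen's inequality, conditionally on $V$, gives $\E h_q(\frac{V+W}2)\geq\E h_q(V)$. Admissibility means that $\E h_q(W)\leq0$. Therefore
\begin{equation}\label{eq.gap}
F_\mu(q)-F_\mu(p)\geq\E h_q(W)-\E h_q(V)\geq\E J_q\geq0 .
\end{equation}
If $q\notin Z$, there is a $j\geq1$ with $\fg^j\not\subset\fh_q$. With positive probability, $V^j\neq W^j$ and $W$ belongs to the set of full measure given by Statement 1 of Proposition \ref{prop.strict}. On this event $\nabla^2h_q(W)(V-W,V-W)>0$, so $J_q>0$. Hence $F_\mu(q)>F_\mu(p)$.

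Let $M$ be of compact type. Choose points $q_k=\exp_p(t_ku_k)$ realizing the lower limit in \eqref{eq.liminf}, with $t_k\downarrow0$, $|u_k|=1$ and $u_k\to u$. Put $\xi=V-W$. A continuous convex function $\psi$ on $[0,1]$ satisfies
\[
\psi(0)+\psi(1)-2\psi(\tfrac12)=\int_{]0,1[}\min(s,1-s)\,\psi''(ds).
\]
If $W\in D^\circ$, the segment $\{W+s\xi:0\leq s\leq\frac12\}$ is a compact subset of $D^\circ$, which is the interior of the convex set $D$. The expansion \eqref{eq.taylor} then gives
\[
\liminf_k\frac{J_{q_k}}{t_k^2}\geq\frac12\int_0^{1/2}s\,\nabla^2\Phi_u(W+s\xi)(\xi,\xi)\,ds .
\]
The Hessian in the integral is continuous in $s$ and nonnegative by \eqref{eq.hessphi}. As $\fg^0=0$, we have $u^j\neq0$ for some $j\geq1$. By Statement 2 of Proposition \ref{prop.strict} and properness, with positive probability $W\in D^\circ$ and this Hessian is positive at $s=0$. Fatou's lemma and \eqref{eq.gap} yield \eqref{eq.liminf}.
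\end{proof}

\begin{proof}[Proof of Theorem \ref{th.main}]
For Statement 1 we follow the Euclidean argument of \cite{WZ,AP}, with $h_q(v)$ in the place of the scalar product. Let $C(\mu_p,\rho)$ be the supremum of $\E h_Y(V)$ over all couplings of $V\sim\mu_p$ and $Y\sim\rho$. Then $C(\mu_p,\rho)=F_\mu(p)-\frac12\mathcal W_2^2(\mu,\rho)$, and thus
\[
\mathcal F_\mu(\rho)-\mathcal F_\mu(\delta_p)=C(\lambda_p,\rho)-C(\mu_p,\rho).
\]
Assume that $\mu_p\preceq\lambda_p$ and let $(V,Y)$ be such a coupling. By Strassen's theorem we can construct $W\sim\lambda_p$ with $\E[W|V]=V$, and take it independent of $Y$ given $V$. As $h_Y$ is convex on $D$, Jensen's inequality gives $\E h_Y(V)\leq\E h_Y(W)\leq C(\lambda_p,\rho)$. So $\delta_p$ minimizes $\mathcal F_\mu$.

Conversely, assume that $\delta_p$ minimizes $\mathcal F_\mu$. Testing on Dirac masses shows that $p$ minimizes $F_\mu$, so $\mu_p(D^\circ)=1$ by \eqref{eq.LH}. Let $g(v)=\max_i(\ip v{w_i}+c_i)$, with finitely many distinct $w_i\in\fp$. For small $t>0$ the points $q_i=\exp_p(tw_i)$ are distinct, and we put $g_t=\max_i(t^{-1}h_{q_i}+c_i)$. Let $V\sim\mu_p$, and let $Y=q_i$, where $i$ is the first index achieving the maximum in $g_t(V)$. Denote by $\rho$ the law of $Y$ and put $\bar c=\sum_ic_i\,\rho(\{q_i\})$. Then
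\[
\int g_t\,d\mu_p=t^{-1}\E h_Y(V)+\bar c\leq t^{-1}C(\mu_p,\rho)+\bar c\leq t^{-1}C(\lambda_p,\rho)+\bar c\leq\int g_t\,d\lambda_p .
\]
By \eqref{eq.taylor}, $g_t\to g$ on $D^\circ$ as $t\to0$. The convergence is bounded, because $|h_q|\leq d(p,q)\diam M$ on $D$. Hence $\int g\,d\mu_p\leq\int g\,d\lambda_p$. Every convex function on $\fp$ is a uniform limit on $D$ of such functions $g$, so $\mu_p\preceq\lambda_p$.

For Statements 2 and 3, take $V\sim\mu_p$ and $W\sim\lambda_p$ with $\E[W|V]=V$. This dilation is admissible since $F_\lambda$ is constant. We have
\[
\E|W^j-V^j|^2=\E|W^j|^2-\E|V^j|^2 .
\]
As $W$ has a density, \eqref{eq.strict} says exactly that the dilation is proper. By Lemma \ref{lem.comp} the minimizers then lie in $Z$, and by \eqref{eq.F} the point $p$ is the only one if and only if \eqref{eq.crit} holds. In compact type, non-degeneracy follows from uniqueness, \eqref{eq.liminf} and the compactness of $M$. Finally, if $M$ is irreducible and \eqref{eq.strict} fails, then $V=W$ almost surely and $\mu=\lambda$.
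\end{proof}

\begin{proof}[Proof of Theorem \ref{th.all}]
Statement 2 implies Statement 1 by Lemma \ref{lem.comp}, \eqref{eq.F} and compactness. Conversely, assume that $F_\mu(q)-F_\mu(p)\geq c\,d^2(p,q)$ for all $q$. Then \eqref{eq.crit} holds by \eqref{eq.F}. Let $V\sim\mu_p$. By \eqref{eq.LH} there is a compact set $\Gamma\subset D^\circ$ with $\PP(V\in\Gamma)>0$. Choose a closed ball $B$ centered at $0$, of positive radius, with $\Gamma+B\subset D^\circ$. Using \eqref{eq.taylor} for small $w$ and boundedness for the others, we find $c'>0$ such that
\[
|h_{\exp_pw}(v)-\ip vw|\leq c'|w|^2,\qquad v\in\Gamma+B,\ w\in D .
\]
Let $U$ be uniform on $B$ and let $\chi$ be a Bernoulli variable of parameter $\varepsilon>0$, with $V,U,\chi$ independent. Put $W=V+\chi\mathbf 1_\Gamma(V)\,U$. Then $(V,W)$ is a dilation. It is proper because, given $\chi=1$ and $V\in\Gamma$, the vector $W$ has a density and $U^j\neq0$ almost surely. For $q=\exp_pw$ with $w\in D$, we have $\E\ip{W-V}w=0$ and thus
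\[
\E h_q(W)\leq\E h_q(V)+2\varepsilon c'|w|^2\leq(2\varepsilon c'-c)|w|^2 .
\]
The dilation is therefore admissible for small $\varepsilon$.
\end{proof}

\subsection{The criterion $P(p,\alpha,\varphi)$}

Charlier's condition $P(p,\alpha,\varphi)$ on the circle bounds the density outside a ball around $p$. It has an analogue on every compact symmetric space, although on the circle the radius obtained in \cite{Ch} is better than ours. Let
\[
r_M=\min_{|u|=1}\int\ip vu_+\,d\lambda_p(v)>0 .
\]

\begin{proposition}\label{prop.P}
Let $0<\alpha\leq1$ and $0\leq\varphi<\alpha r_M$, and put $\beta=\alpha-\varphi/r_M$. Suppose that $\mu_p$ is centered and that $\mu\leq(1-\alpha)\lambda$ outside the closed ball of center $p$ and radius $\varphi$. Then $\mu_p\preceq\lambda_p$ and
\[
F_\mu(q)-F_\mu(p)\geq\tfrac\beta2\,d^2(p,q)\qquad\text{for all }q\in M .
\]
\end{proposition}

\begin{proof}
We show that, for every continuous convex function $g$ on $D$,
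\begin{equation}\label{eq.P}
\int g\,d\mu_p\leq(1-\beta)\int g\,d\lambda_p+\beta g(0).
\end{equation}
The first claim then follows from $g(0)\leq\int g\,d\lambda_p$, and the second from the choice $g=h_q$.

Both measures are centered, so we may subtract an affine function and assume $g\geq0=g(0)$. The set of the vectors $\int\tau(v)v\,d\lambda_p(v)$, with $0\leq\tau\leq1$ measurable, is compact and convex, with support function $u\mapsto\int\ip vu_+\,d\lambda_p$. It thus contains the ball of radius $r_M$. Every $y$ with $|y|\leq\varphi$ is then of this form with $0\leq\tau\leq\varphi/r_M$, and
\[
g(y)\leq\int g(\tau(v)v)\,d\lambda_p(v)\leq\frac\varphi{r_M}\int g\,d\lambda_p .
\]
On $\{|v|>\varphi\}$ we have $\mu_p\leq(1-\alpha)\lambda_p$. Adding the two contributions gives \eqref{eq.P}.
\end{proof}

\section{Fréchet mean of some families of distributions}\label{sec.ex}

\subsection{Spheres}

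Let $M=\Sp^n$, $n\geq2$, and let $R$ be the distance from $p$ to a uniform point. Its density is proportional to $\sin^{n-1}r$ on $[0,\pi]$.

\begin{corollary}\label{cor.sphere}
If $\mu_p\preceq\lambda_p$, then $p$ is the well defined Fréchet mean of $\mu$ if and only if $\int d(p,x)\,d\mu(x)<\frac\pi2$. If this inequality fails, either $\mu=\lambda$ or the minimizers are exactly $p$ and $-p$.

The hypothesis holds when $\mu_p$ is the law of $TU$, where $U$ is uniform on the unit sphere of $\fp$ and $T$ is a random linear map, independent of $U$, such that
\[
\int_s^\infty\big(\PP(R>t)-\PP(\|T\|>t)\big)\,dt\geq0\qquad\text{for all }s\geq0 .
\]
\end{corollary}

\begin{proof}
Here $Z=\{p,-p\}$ and $h_{-p}(v)=\pi|v|-\pi^2/2$ on $D$, so the first part follows from Theorem \ref{th.main}. The condition on $T$ says that $\E(\|T\|-s)_+\leq\E(R-s)_+$ for all $s\geq0$. In particular $\|T\|\leq\pi$, and $\E\psi(\|T\|)\leq\E\psi(R)$ for every nondecreasing convex $\psi$ on $[0,\infty[$. Given a convex $g$, the function $\psi(r)=\E g(rU)$ is convex and even, hence of this type. A linear map of norm at most $1$ is a convex combination of orthogonal maps, so $\E[g(TU)|T]\leq\psi(\|T\|)$. Therefore $\E g(TU)\leq\E\psi(R)=\int g\,d\lambda_p$.
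\end{proof}

A scalar $T$ gives rotationally symmetric laws, whose density need not exist or be monotone. A general $T$ gives mixtures of elliptical laws in the tangent space.

\subsection{Grassmannians and rotation groups}

Let $M$ be either the Grassmannian of $k$-planes in $\R^N$ with $1\leq k<N/2$, or the group $SO(N)$ with $N\geq3$, $N\neq4$. These spaces are irreducible. In the first case, let $\theta_1\geq\dots\geq\theta_k$ be the principal angles between $x$ and $p$, in $[0,\frac\pi2]$. In the second case, let $p$ be the identity, $k=\lfloor N/2\rfloor$, and let $\theta_1\geq\dots\geq\theta_k$ be the rotation angles of $x$, in $[0,\pi]$.

\begin{corollary}\label{cor.angles}
Suppose that $\mu\neq\lambda$ has a density $f(\theta_1,\dots,\theta_k)$ with respect to $\lambda$, where $f$ is nonincreasing for the coordinatewise order. Then $p$ is the non-degenerate Fréchet mean of $\mu$.
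\end{corollary}

This covers, for every $\kappa>0$, the matrix Fisher density proportional to $\exp(\kappa\operatorname{tr}x)$ on $SO(N)$ and the matrix Bingham density proportional to $\exp(\kappa\sum_i\cos^2\theta_i)$ on the Grassmannian. They have full support, and for $k\geq2$ they are not functions of the distance to $p$. The conditions of \cite{Af,Le,ABM} then do not apply.

\begin{proof}
The group $O(k)\times O(N-k)$, respectively $O(N)$ acting by conjugation, acts by isometries fixing $p$ and preserves $\mu_p$ and $\lambda_p$. By the singular value decomposition, respectively the normal form of skew-symmetric matrices, there are fixed vectors $e_1,\dots,e_k\in\fp$ such that the orbit of $v\in D$ contains $\sum\theta_ie_i$, where the $\theta_i$ are the angles of $\exp_pv$. The group also realizes all the sign changes of the $e_i$. The average of a convex function $g$ over the group is thus a function $\bar g(\theta)$ which is convex and even in each $\theta_i$. So $\bar g$ is nondecreasing in each $\theta_i\geq0$.

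Under $\lambda$, the vector $\theta$ has on the cube $[0,\frac\pi2]^k$, respectively $[0,\pi]^k$, a density of the form
\[
\varrho(\theta)=\prod_i\gamma(\theta_i)\prod_{i<l}\big(\tau(\theta_i)-\tau(\theta_l)\big)_+^b .
\]
Here $\tau=\sin^2$ and $b=1$ for the Grassmannian \cite{Ja}, while $\tau=-\cos$ and $b=2$ for $SO(N)$ by Weyl's integration formula. In both cases $\tau$ is increasing. For $s\leq s'$ and $t\leq t'$ we have $(s-t)_+(s'-t')_+\geq(s-t')_+(s'-t)_+$. It follows that
\[
\varrho(\theta\vee\theta')\,\varrho(\theta\wedge\theta')\geq\varrho(\theta)\,\varrho(\theta').
\]
The FKG inequality, in the form given in \cite{KR}, states that under such a density two nondecreasing functions have a nonnegative covariance. Therefore
\[
\int g\,d(\mu_p-\lambda_p)=\operatorname{Cov}_\lambda(f,\bar g)\leq0,
\]
and $\mu_p\preceq\lambda_p$.

By Theorem \ref{th.main}, only \eqref{eq.crit} remains to be checked. It is void except on $SO(2k)$, where $Z=\{I,-I\}$ and $h_{-I}$ is a positive multiple of $\sum_i(\theta_i-\frac\pi2)$. If \eqref{eq.crit} failed, we would have $\operatorname{Cov}_\lambda(f,\sum_i\theta_i)=0$. For any smooth function $\psi$ on the cube, both functions $\sum_i\theta_i\pm\varepsilon\psi$ are nondecreasing for small $\varepsilon>0$. The FKG inequality would then give $\operatorname{Cov}_\lambda(f,\psi)=0$ for all such $\psi$, that is, $\mu=\lambda$.
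\end{proof}

\subsection{Discrete measures}

Split $D$ into finitely many Borel cells of positive volume, and let $\mu_p$ be obtained by moving the $\lambda_p$-mass of each cell to its $\lambda_p$-centroid. Then $\mu_p$ is the law of a conditional expectation $V$ of $W\sim\lambda_p$, so $\mu_p\preceq\lambda_p$. Condition \eqref{eq.strict} holds because $V^j$ is discrete and $W^j$ is not. On a sphere of dimension $n\geq2$ we also have $\E|V|<\E|W|=\frac\pi2$, since a ray has volume zero.

Hence, \emph{for every such partition}, $p$ is the non-degenerate Fréchet mean of $\mu$ on $\Sp^n$, $n\geq2$, and on every space with $Z=\{p\}$. On the circle, by contrast, $N$ equal intervals produce the vertices of a regular polygon, and $F_\mu$ has $N$ minimizers.

\section{Conclusion}

The uniform measure is a benchmark for the Fréchet mean on all compact symmetric spaces, provided that the comparison is made in the convex order. In compact type, curvature reduces the question of uniqueness for a dominated measure satisfying \eqref{eq.strict} to finitely many inequalities. What is special to the circle is that this single benchmark detects all the minimizers. In higher dimension it detects exactly those which also minimize $\mathcal F_\mu$, and in compact type the other non-degenerate means are described by Theorem \ref{th.all}. We have not characterized the means which are unique but degenerate: in compact type, Lemma \ref{lem.comp} shows that they admit no proper admissible dilation.

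\end{document}
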